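# Repeated preconditioning for linear systems: finite termination and orders of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The preconditioner $I+R+S$ is built from the first column and the superdiagonal of a matrix, but in general it eliminates neither. We determine what happens when it, or the corresponding preconditioner for any other fixed pattern, is applied repeatedly to a nonsingular $M$-matrix of order $n\ge3$ without zero entries. The pattern alone decides whether the selected entries vanish after at most $2n-1$ steps, tend to zero superlinearly, or tend to zero linearly. In the superlinear case the order is an algebraic integer, and it either equals $2$ or is at most $1.90516\ldots$. These bounds are attained. The preconditioner $I+R+S$ needs exactly $n$ steps, and for $n\ge4$ a single extra entry can replace termination by convergence of order $(1+\sqrt5)/2$.

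**Keywords:** Repeated preconditioning, $M$-matrix, SOR method, AOR method, Finite termination, Order of convergence.

## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A=I-B$ has order $n\ge3$ and $B=(b_{ij})$ has zero diagonal. The SOR method and the AOR method of Hadjidimos [5] often converge faster when some entries of $A$ are eliminated first.

Milaszewicz [10] used the preconditioner $I+R$, where $R$ is the first column of $B$ completed by zeros. Gunawardena et al. [4] used $I+S$, where $S$ is the superdiagonal part of $B$. Iqbal et al. [6], following Niki et al. [11], studied the SOR and AOR methods preconditioned by $I+R+S$. Wang and Song [15] and Song [14] proved comparison theorems for one application of a general nonnegative preconditioner. Repetition has been considered in special cases. Kohno et al. [7] developed a multistage method from the upper triangular preconditioner. Arenas et al. [1] obtained finite termination for diagonally dominant $Z$-matrices with $I+S_{\max}$, which selects one entry per row anew at each step.

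Each of $I+R$ and $I+S$ annihilates the entries from which it is built, so a second application does nothing. The preconditioner of [6] is different, because $S$ refills the first column and $R$ refills the superdiagonal. Does repetition remove these entries, and how fast?

In this paper, we answer this question for every fixed pattern when $A$ is a nonsingular $M$-matrix without zero entries. For $M$-matrices with zero entries, and for $H$-matrices, the results are upper bounds. We know of no earlier classification of this kind.

A *pattern* is a nonempty set $E$ of off-diagonal positions, and $E_i=\{j:(i,j)\in E\}$. Put $A_0=A$. Given $A_k=I-B_k$, let $Q_k$ agree with $B_k$ on $E$ and vanish elsewhere, and let $C_k=B_k-Q_k$. We define

$$A_{k+1}=D_k^{-1}(I+Q_k)A_k, \tag{1.2}$$

where $D_k$ is the diagonal part of $(I+Q_k)A_k=I-C_k-Q_kB_k$. For $i\ne j$ this reads

$$b^{(k+1)}_{ij}=\frac1{d^{(k)}_i}\Big(c^{(k)}_{ij}+\sum_{m\in E_i\setminus\{j\}}b^{(k)}_{im}b^{(k)}_{mj}\Big),\qquad d_i^{(k)}=1-\sum_{m\in E_i}b^{(k)}_{im}b^{(k)}_{mi}. \tag{1.3}$$

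The preconditioner $I+R+S$ has the pattern

$$E^*=\{(i,1):2\le i\le n\}\cup\{(i,i+1):1\le i<n\}.$$

We call $A$ *full* if it has no zero entry, and $\|\cdot\|$ denotes the largest modulus of an entry. The process *terminates* if $Q_k=0$ for some $k$. It is *linear* if $\|Q_k\|^{1/k}$ has a limit in $(0,1)$. It has *order* $p>1$ if $(-\log\|Q_k\|)^{1/k}\to p$.

**Definition 1.1.** Let $G_i$ be the directed graph on $E_i$ with an arc $m\to j$ whenever $m\ne j$ and $(m,j)\notin E$. The pattern is *locally triangular* if no $G_i$ has a cycle.

**Definition 1.2.** An index $m\in E_i$ is a *parent* of $i$ if $E_i\setminus\{m\}\subseteq E_m$, that is, if $m$ is a sink of $G_i$. The pattern is *nested* if the indices can be listed so that every $i$ with $|E_i|\ge2$ comes after one of its parents.

For a full nonsingular $M$-matrix we prove the following.

(i) If $E$ is nested, the process terminates within $2n-1$ steps (Theorem 3.1).

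(ii) If $E$ is locally triangular but not nested, the process has an order that depends only on $E$ (Theorem 4.1). Theorems 4.2 and 4.3 give sharp bounds for it.

(iii) If $E$ is not locally triangular, the process is linear (Theorem 2.1).

The parent condition is borrowed from perfect elimination orderings and elimination trees [9, 12]. The use of a nonlinear eigenvalue to describe the order of coupled sequences goes back to Burmeister and Schmidt [3]. When $E$ contains all off-diagonal positions, (1.2) is a rescaled form of the quadratically convergent iteration of Schulz [13].

The following standard facts will be used.

**Theorem 1.1** [2]. For $B\ge0$ the following are equivalent: $I-B$ is a nonsingular $M$-matrix; $\rho(B)<1$; $(I-B)u>0$ for some $u>0$.

**Theorem 1.2** [2]. Let $T\ge0$.

(i) $\rho(T)$ has nonnegative left and right eigenvectors, which are positive if $T$ is irreducible.

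(ii) No principal submatrix has a larger spectral radius than $T$.

(iii) $\rho(T)>0$ if and only if the graph of $T$ has a cycle. In that case $\rho(T)$ is the spectral radius of an irreducible principal submatrix.

## 2. Repeated Preconditioning

We first show that the process converges for every pattern.

**Lemma 2.1.** Let $A$ be a nonsingular $M$-matrix. Then every $A_k$ is defined and is a nonsingular $M$-matrix. Moreover, $0<d_i^{(k)}\le1$, $C_k$ is nondecreasing, $\sum_k\|Q_k\|<\infty$ and $\|A_{k+1}-A_k\|=O(\|Q_k\|)$. The limit $A_\infty=I-B_\infty$ is a nonsingular $M$-matrix that vanishes on $E$.

**Proof.** Let $e=(1,\ldots,1)^T$ and choose $u>0$ with $Au\ge e$. Suppose that $B_k\ge0$ and $A_ku\ge e$. The matrix $I-C_k-Q_kB_k$ has nonpositive off-diagonal entries and maps $u$ to a positive vector. Hence $0<d_i^{(k)}\le1$. It follows that $B_{k+1}\ge0$, $C_{k+1}\ge C_k$ and

$$A_ku+Q_ke\le A_{k+1}u\le u.$$

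By induction this holds for all $k$, so $\sum_kQ_ke\le u$. The matrices $B_k$ are bounded because $B_ku\le u$. Therefore $D_k=I+O(\|Q_k\|)$ and $A_{k+1}-A_k=O(\|Q_k\|)$. The limit exists and satisfies $A_\infty u\ge e$, and Theorem 1.1 applies. ∎

In particular, if $A$ is full, the off-diagonal entries of $B_k$ outside $E$ stay between two positive constants. We write $B[J]$ for the principal submatrix on $J$.

**Theorem 2.1.** Let $A$ be a full nonsingular $M$-matrix. Then

$$\lim_{k\to\infty}\|Q_k\|^{1/k}=\max_{i:\,E_i\ne\emptyset}\rho(B_\infty[E_i])<1.$$

The limit is zero if and only if $E$ is locally triangular.

**Proof.** Fix $i$ with $E_i\neq\emptyset$. Put $\gamma=\rho(B_\infty[E_i])$, so that $\gamma\le\rho(B_\infty)<1$. By (1.3), the row vector $z_k=(b^{(k)}_{ij})_{j\in E_i}$ satisfies

$$z_{k+1}=z_kB_k[E_i]/d_i^{(k)}.$$

The matrices on the right tend to $B_\infty[E_i]$. Using operator norms in which this limit has norm arbitrarily close to $\gamma$, we get $\limsup\|z_k\|^{1/k}\le\gamma$.

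Suppose that $\gamma>0$. Choose $J\subseteq E_i$ such that $B_\infty[J]$ is irreducible and $B_\infty[J]x=\gamma x$ with $x>0$. Every column of $B_\infty[J]$ has a positive entry. This entry lies outside $E$, so it is positive in every $B_k$. Hence the restriction $z_k[J]$ is positive for all $k$. For $0<\varepsilon<1$ and all large $k$ we have

$$z_{k+1}[J]\,x\ge(1-\varepsilon)\gamma\,z_k[J]\,x,$$

and so $\liminf\|z_k\|^{1/k}\ge\gamma$.

Finally, the graph of $B_\infty[E_i]$ is $G_i$. Thus $\gamma=0$ exactly when $G_i$ has no cycle. ∎

**Remark 2.1.** Let $A=I-B$ be a real or complex $H$-matrix, that is, $\rho(|B|)<1$. There is a full nonsingular $M$-matrix $I-\bar B$ with unit diagonal and $|B|\le\bar B$. Induction in (1.3) gives $|d_i^{(k)}|\ge\bar d_i^{(k)}$ and $|B_k|\le\bar B_k$. So the process for $A$ is well defined and is at least as fast as that for $I-\bar B$.

## 3. Terminating Preconditioners

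Let $A$ be a full nonsingular $M$-matrix, and let $X_k$ be the support of $Q_k$. Then $X_0=E$. By (1.3), a position $(i,j)\in E$ lies in $X_{k+1}$ exactly when some $m\in E_i\setminus\{j\}$ satisfies

$$(i,m)\in X_k\qquad\text{and}\qquad\big[(m,j)\in X_k\ \text{ or }\ (m,j)\notin E\big].$$

This rule is monotone, so the sets $X_k$ decrease. They do not depend on $A$.

For $(i,j)\in E$ let $\tau_{ij}$ be the least $k$ with $(i,j)\notin X_k$. Put $\tau_{ij}=\infty$ if there is no such $k$, and also if $(i,j)\notin E$. With $\max\emptyset=0$, the rule becomes

$$\tau_{ij}=1+\max_{m\in E_i\setminus\{j\}}\min(\tau_{im},\tau_{mj}),\qquad(i,j)\in E. \tag{3.1}$$

Suppose that $h$ takes positive integer values on $E$ and is infinite elsewhere. If $h$ satisfies (3.1) with $\ge$ in place of $=$, then $h\ge\tau$. If it satisfies (3.1) with $\le$, then $h\le\tau$. Both facts follow by comparing the sets $\{h>k\}$ and $\{\tau>k\}$ inductively.

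**Theorem 3.1.** Let $A$ be a full nonsingular $M$-matrix. The process terminates if and only if $E$ is nested, and then $Q_{2n-1}=0$. For every $n\ge3$ there is a nested pattern with $Q_{2n-2}\ne0$.

**Proof.** *Necessity.* Suppose that $\tau$ is finite on $E$. For each nonempty row put $\sigma_i=\min_{j\in E_i}\tau_{ij}$. If $|E_i|\ge2$, choose $m\in E_i$ with $\tau_{im}$ largest. For $j\in E_i\setminus\{m\}$, (3.1) gives

$$\tau_{im}\ge\tau_{ij}>\min(\tau_{im},\tau_{mj}).$$

Hence $\tau_{mj}<\tau_{ij}$, and in particular $(m,j)\in E$. So $m$ is a parent of $i$ and $\sigma_m<\sigma_i$. Listing the empty rows first and the others by increasing $\sigma_i$ shows that $E$ is nested.

*Sufficiency.* Let $\pi(i)$ be an earlier parent of $i$ if $|E_i|\ge2$, and the element of $E_i$ if $|E_i|=1$. In the first case $E_{\pi(i)}\ne\emptyset$. Starting from a nonempty row $i_0=i$, put $i_{s+1}=\pi(i_s)$, and let $i_{\ell-1}$ be the first row in this sequence with exactly one entry. The indices $i_0,\ldots,i_{\ell-1}$ are distinct, so $\ell=\ell(i)\le n$.

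For $s<\ell-1$, an element of $E_{i_s}$ other than $i_{s+1}$ lies in $E_{i_{s+1}}$. Also $E_{i_{\ell-1}}=\{i_\ell\}$. Hence every $j\in E_i$ equals $i_s$ for a least $s=s(i,j)\in\{1,\ldots,\ell\}$, and $j\in E_{i_t}$ for all $t<s$. Define

$$h_{ij}=2\ell(i)-s(i,j),\qquad\text{so that}\quad 1\le h_{ij}\le2n-1.$$

Let $m\in E_i\setminus\{j\}$. If $s(i,m)>s(i,j)$, then $h_{im}<h_{ij}$. If $t=s(i,m)<s(i,j)$, then $(m,j)\in E$, $\ell(m)=\ell(i)-t$ and $s(m,j)=s(i,j)-t$. In that case $h_{mj}=h_{ij}-t<h_{ij}$. Thus $h$ satisfies (3.1) with $\ge$, and $\tau\le2n-1$ on $E$.

*Sharpness.* Let $E$ consist of the strict upper triangle and the off-diagonal part of the last row. The list $n-1,\ldots,1,n$ shows that $E$ is nested. Put $h_{ij}=2n-i-j$ for $i<j$, and $h_{nj}=2n-j$. Then $h_{n-1,n}=1$. For every other position $(i,j)\in E$, we have $\min(h_{im},h_{mj})\ge h_{ij}-1$ with the following choice of $m$:

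- $m=i+1$ if $j=n$;
- $m=1$ if $(i,j)=(n,n-1)$;
- $m=j+1$ otherwise.

Hence $h\le\tau$, and $\tau_{n1}\ge2n-1$. ∎

For an arbitrary real or complex $A$, the support of $Q_k$ is contained in $X_k$. So a nested pattern gives $Q_{2n-1}=0$ whenever no $d_i^{(k)}$ vanishes.

The proof shows that a nested pattern has a row with exactly one entry. By Theorems 2.1 and 3.1, a nested pattern is locally triangular.

For a pattern inside the strict upper triangle the two notions coincide. Indeed, local triangularity forces $(m,j)\in E$ for all $m<j$ in $E_i$, and then $\min E_i$ is a parent of $i$. These are exactly the patterns that suffer no fill in Cholesky factorization [12].

## 4. Superlinear Preconditioners

Throughout this section, $E$ is locally triangular and not nested. For $v\in(0,\infty]^E$ we define

$$F(v)_{ij}=\min_{m\in E_i\setminus\{j\}}(v_{im}+v_{mj}),\qquad(i,j)\in E, \tag{4.1}$$

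where $v_{mj}=0$ for $(m,j)\notin E$, and $\min\emptyset=\infty$. The map $F$ is monotone and positively homogeneous.

Let $\mathbf 1$ be the vector of ones, and let $\mu_k$ be the least component of $F^k(\mathbf 1)$. The vector $F^k(\mathbf 1)$ is finite exactly on $X_k$, which is nonempty. Hence $1\le\mu_k\le2^k$.

The next lemma is an instance of nonlinear Perron–Frobenius theory [8]. We include the usual argument.

**Lemma 4.1.** The limit $p=p(E)=\lim\mu_k^{1/k}\in[1,2]$ exists, and $F(v)=pv$ for some $v\in(0,\infty]^E$ with a finite component. Moreover, the following hold for $z\in(0,\infty]^E$.

(i) If $z$ has a finite component and $F(z)\le\gamma z$, then $p\le\gamma$.

(ii) If $z$ is finite and $F(z)\ge\beta z$, then $p\ge\beta$.

**Proof.** In (i) we have $\mathbf 1\le cz$ for some $c>0$, so $\limsup\mu_k^{1/k}\le\gamma$. In (ii) we have $\mathbf 1\ge cz$ for some $c>0$, so $\liminf\mu_k^{1/k}\ge\beta$.

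Put $H(x)=1/F(1/x)$, with reciprocals taken componentwise. Each component of $H$ is zero or a maximum of functions $x_{im}$ and $x_{im}x_{mj}/(x_{im}+x_{mj})$, where $0/0=0$. Hence $H$ is continuous on $[0,\infty)^E$. For $\varepsilon>0$, Brouwer's theorem gives a vector $x_\varepsilon>0$ in the unit simplex with

$$H(x_\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon x_\varepsilon.$$

Taking $z=1/x_\varepsilon$ above, we get $1/\lambda_\varepsilon\le\liminf\mu_k^{1/k}\le2$. The numbers $\lambda_\varepsilon$ stay bounded as $\varepsilon\to0$, so a subsequence yields $H(x)=\lambda x$ with $x\ne0$ and $\lambda\ge1/2$. Then $v=1/x$ satisfies $F(v)=v/\lambda$, and

$$\limsup\mu_k^{1/k}\le1/\lambda\le\liminf\mu_k^{1/k}.\qquad∎$$

We fix such an eigenvector $v$.

**Lemma 4.2.** Let $(i,j_1)\in E$ and $v_{ij_1}<\infty$. There are distinct $j_1,\ldots,j_t\in E_i$ and an index $m\in E_i$ such that $(j_{s+1},j_s)\notin E$ for $s<t$, $(m,j_t)\in E$, and

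$$v_{ij_s}=p^{s-1}v_{ij_1}\quad(1\le s\le t),\qquad p^tv_{ij_1}=v_{im}+v_{mj_t}.$$

**Proof.** Given $j_s$, let $m$ attain the minimum in $F(v)_{ij_s}$. If $(m,j_s)\in E$, stop. Otherwise $v_{im}=pv_{ij_s}$, and we put $j_{s+1}=m$. This follows arcs of $G_i$ backwards. Since $G_i$ has no cycle, no index repeats and the construction stops. ∎

Applying the lemma to a least component of $v$ gives $p^t\ge2$. Hence $p>1$.

**Theorem 4.1.** Let $E$ be locally triangular and not nested. For every full nonsingular $M$-matrix the process has order $p(E)$, and $p(E)$ is an algebraic integer in $(1,2]$.

**Proof.** Let $y_k=(-\log b_{ij}^{(k)})_{(i,j)\in E}$. This vector is finite exactly on $X_k$, and $\min y_k\to\infty$ by Lemma 2.1.

The sum in (1.3) lies between its largest term and $n$ times that term. The factors outside $E$ and the numbers $d_i^{(k)}$ stay between positive constants. Hence $y_{k+1}=F(y_k)+O(1)$ on $X_{k+1}$, and both sides are infinite elsewhere. Every component of $F(y_k)$ is at least $\min y_k$. So for $0<\varepsilon<1$ there is a $k_0$ such that $y_k>0$ and

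$$(1-\varepsilon)F(y_k)\le y_{k+1}\le(1+\varepsilon)F(y_k),\qquad k\ge k_0.$$

The vector $y_{k_0}$ lies between two positive multiples of $F^{k_0}(\mathbf 1)$. Therefore there are $c_1,c_2>0$ with

$$c_1(1-\varepsilon)^k\mu_k\le-\log\|Q_k\|\le c_2(1+\varepsilon)^k\mu_k,\qquad k\ge k_0,$$

and the order is $p$.

Now choose a minimizing index in (4.1) for each finite component of $v$. These components then satisfy a linear system $pv=Mv$, where $M$ has entries $0$ and $1$. Thus $p$ is an algebraic integer. ∎

In the next result we find the slowest superlinear patterns. For an integer $\delta\ge2$, let $p_\delta>1$ solve

$$p^{-\lfloor(\delta+2)/2\rfloor}+p^{-\lceil(\delta+2)/2\rceil}=1. \tag{4.2}$$

For even $\delta$ this gives $p_\delta=2^{2/(\delta+2)}$.

**Theorem 4.2.** Let $E$ be locally triangular and not nested, with at most $\delta$ positions in each row. Then $p(E)\ge p_\delta$. Equality holds for the periodic band $E_i=\{i+1,\ldots,i+\delta\}$ modulo $n$, where $n\ge2\delta$.

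**Proof.** Scale $v$ so that its least component is $v_{ij_1}=1$, and apply Lemma 4.2. Let $s\in\{0,\ldots,t-1\}$ be least such that $j_{s+1},\ldots,j_t\in E_m$.

For $s<a<t$ we have $(j_{a+1},j_a)\notin E$, so (4.1) gives $pv_{mj_a}\le v_{mj_{a+1}}$. Hence $v_{mj_t}\ge p^{t-s-1}$.

We also have $v_{im}\ge p^{s-1}$. This is clear if $s=0$ or $m=j_s$. Otherwise $(m,j_s)\notin E$, and (4.1) gives $v_{im}\ge pv_{ij_s}=p^s$.

Since $p^t=v_{im}+v_{mj_t}$, we obtain

$$1\ge p^{-(t-s+1)}+p^{-(s+1)}.$$

The integers $t-s+1$ and $s+1$ have sum $t+2\le\delta+2$. By monotonicity and convexity of $a\mapsto p^{-a}$, the right side is at least the left side of (4.2). Thus $p\ge p_\delta$.

In the periodic band, the arcs of $G_i$ are $i+a'\to i+a$ for $1\le a<a'\le\delta$. No row has exactly one entry. So the band is locally triangular and not nested. Put $z_{i,i+a}=p_\delta^{a-1}$. In (4.1) take $m=i+a+1$ if $a<\delta$, and $m=i+\lfloor\delta/2\rfloor$ if $a=\delta$. By (4.2) this gives $F(z)\le p_\delta z$, and Lemma 4.1(i) applies. ∎

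We turn to the fastest patterns. Let $\varphi=(1+\sqrt5)/2$, and let $\chi=1.90516\ldots$ be the largest real root of

$$x^4-x^3-2x^2+1=0.$$

The number $\kappa=\chi/(\chi^2-1)=0.724\ldots$ satisfies

$$\kappa/\chi+1=\chi\kappa,\qquad1+\kappa=\chi(\chi-1). \tag{4.3}$$

A *block* is a set $K$ with $|K|\ge3$ and $E_i=K\setminus\{i\}$ for all $i\in K$. Start a list with the members of all blocks and all $i$ with $|E_i|\le1$. We call these the *initial* indices. Then, as long as possible, append an unlisted index that has a parent in the list. Let $V$ be the set of listed indices and $W$ its complement.

**Theorem 4.3.** Let $E$ be locally triangular and not nested.

(i) If $W=\emptyset$, then $p(E)=2$.

(ii) If $W\ne\emptyset$, then $p(E)\le\chi$.

(iii) If $E$ never contains both $(i,j)$ and $(j,i)$, then $p(E)\le\varphi$.

The bounds in (ii) and (iii) are attained for every $n\ge4$.

**Proof.** (i) Suppose that $p<2$. Call a row *active* if it contains a finite component of $v$. Rows with $|E_i|\le1$ are inactive. Rows in a block are also inactive, since the least component $\mu$ of $v$ in a block satisfies $p\mu\ge2\mu$.

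Let $i$ be the first active row in the list. Follow earlier parents $i_1,\ldots,i_q$ from $i$ to an initial index $i_q$. These rows are inactive, and every element of $E_i\setminus\{i_1,\ldots,i_q\}$ lies in each $E_{i_s}$.

By Lemma 4.2 there is an active $m\in E_i$ with $v_{im}<\infty$. Then $m\in E_{i_s}$ for all $s$. As $m$ is active, $i_q$ is not in a block, so $E_{i_q}=\{m\}$. It follows that $E_i\setminus\{m\}\subseteq\{i_1,\ldots,i_q\}$. But $v_{i_sm}=\infty$ for all $s$, so $F(v)_{im}=\infty$. This is a contradiction.

(ii) Induction along the list gives

$$|E_h\cap W|\le1\qquad(h\in V). \tag{4.4}$$

For $i\in W$ put $N_i=E_i\cap W$. We have $|E_i|\ge2$, and all parents of $i$ lie in $W$. Since $G_i$ has a sink, $N_i\ne\emptyset$. We divide $W$ into three types.

- An index $i$ has *type 1* if $(m,u)\notin E$ for some $u\in N_i$ and $m\in E_i\setminus\{u\}$. We mark one such position $(i,u)$.
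- It has *type 2* if it is not of type 1 and some $u\in N_i$ is of type 1. We mark one such position $(i,u)$.
- Otherwise it has *type 3*.

If $i\in W$ is not of type 1, then

$$(m,u)\in E\qquad\text{for all }u\in N_i,\ m\in E_i\setminus\{u\}. \tag{4.5}$$

In that case $|N_i|\ge2$. For if $N_i=\{u\}$, then by (4.5) a sink of the graph $G_i$ with $u$ deleted would be a parent of $i$ outside $W$.

*Claim. If $i$ has type 3, every element of $N_i$ has type 2.*

Suppose instead that $u\in N_i$ has type 3, and choose $u'\in N_i\setminus\{u\}$. By (4.5), $u'\in N_u$ and $u\in N_{u'}$. The set $K=N_u\cup\{u\}$ has at least three elements, and none of them has type 1.

Condition (4.5) for row $u$ gives $N_u\setminus\{a\}\subseteq N_a$ for every $a\in N_u$. Condition (4.5) for row $u'$ then shows that $u\in N_a$ for every $a\in N_u$. Condition (4.5) for row $a$, with $m=u$, now gives $N_a\setminus\{u\}\subseteq N_u$. Hence $N_a=K\setminus\{a\}$ for all $a\in K$.

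Since $K\subseteq W$ is not a block, some $a\in K$ has an element $h\in E_a\cap V$. By (4.5), $K\setminus\{a\}\subseteq E_h$. This contradicts (4.4) and proves the claim.

Let $z$ be infinite in the rows of $V$. In the rows of $W$ define it as follows.

| Type of row | Marked position | Other positions |
|---|---|---|
| 1 | $\kappa/\chi$ | $\kappa$ |
| 2 | $1$ | $\chi-1$ |
| 3 | none | $1$ |

All these values are at most $1$. We check that $F(z)\le\chi z$, using (4.3).

- In a row of type 1, the index $m$ from the definition gives $F(z)_{iu}\le\kappa$. At the other positions, $u$ gives the bound $\kappa/\chi+1=\chi\kappa$.
- In a row of type 2, an element of $N_i\setminus\{u\}$ gives $F(z)_{iu}\le(\chi-1)+1=\chi$. At the other positions, $u$ gives the bound $1+\kappa=\chi(\chi-1)$.
- In a row $i$ of type 3, let $j\in E_i$ and take $u\in N_i\setminus\{j\}$. Then $u$ has type 2. The position $(u,j)$ is not marked, because $j$ is not of type 1. So $F(z)_{ij}\le1+(\chi-1)=\chi$.

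Lemma 4.1(i) gives $p\le\chi$.

(iii) There are no blocks, and $E$ is not nested, so $W\ne\emptyset$. An index of type 2 or 3 would produce two symmetric positions by (4.5). Hence all of $W$ has type 1. In the rows of $W$ put $z=1/\varphi$ at the marked positions and $z=1$ elsewhere, and let $z$ be infinite in the rows of $V$. The choices made above for type 1 give $F(z)\le\varphi z$.

*Sharpness.* For (ii), take

$$E_1=\{2,3,4\},\quad E_2=\{1,3\},\quad E_3=\{1,2\},\quad E_4=\{2,3\},$$

with all other rows empty. Put

$$z_{14}=\kappa/\chi,\qquad z_{12}=z_{13}=\kappa,\qquad z_{23}=z_{32}=\chi-1,\qquad z_{21}=z_{31}=z_{42}=z_{43}=1.$$

Then (4.3) and the inequality $\chi\kappa<\kappa+\chi-1$ give $F(z)=\chi z$.

For (iii), take $E_1=\emptyset$, $E_i=\{1,i+1\}$ for $1<i<n$, and $E_n=\{1,2\}$. Put $z=\varphi$ in the first column and $z=1$ elsewhere. Then $F(z)=\varphi z$.

Both patterns are locally triangular, and neither has a row with exactly one entry. By Lemma 4.1 their orders are $\chi$ and $\varphi$. ∎

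## 5. Preconditioned SOR and AOR Methods

Write $B_k=L_k+U_k$, with $L_k$ strictly lower and $U_k$ strictly upper triangular. The AOR iteration matrix of $A_k$ is

$$T_k=(I-rL_k)^{-1}\big[(1-\omega)I+(\omega-r)L_k+\omega U_k\big],\qquad0\le k\le\infty.$$

We put $\rho_k=\rho(T_k)$ and assume that $0\le r<1$ and $0<\omega\le1$. The SOR method is the case $r=\omega$.

The matrix $T_k$ equals $(1-\omega)I$ plus $\omega$ times the nonnegative matrix obtained for $\omega=1$. Thus $\omega$ only multiplies the differences $\rho_k-\rho_{k+1}$, and we take $\omega=1$ in the proofs. Then $T_k\ge(1-r)B_k$. Also $\rho_k<1$, since $T_ku<u$ for the vector $u$ of Lemma 2.1.

It is known that $\rho_{k+1}\le\rho_k$ [14, 15]. We need a quantitative form of this inequality, which is close to [14, Lemma 3.2].

**Lemma 5.1.** Let $A$ be a nonsingular $M$-matrix and $\omega=1$. If $T_kx=\lambda x$ with $x\ge0$ and $0<\lambda<1$, then

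$$T_{k+1}x\le\lambda x-(1-r)(1-\lambda)Q_kx.$$

**Proof.** Put $\alpha=(1-r+r\lambda)/\lambda$, so that $1<\alpha\le1/\lambda$. Let $\theta_{ij}$ equal $\alpha$, $1$ or $1/\lambda$ according as $i>j$, $i=j$ or $i<j$. Then $\theta_{im}\theta_{mj}\ge\alpha\theta_{ij}$ for $m\ne i,j$. The eigenvalue equation is $x_i=\sum_j\theta_{ij}b^{(k)}_{ij}x_j$. For $m\in E_i$ it follows that

$$\theta_{im}x_m\ge(\alpha-1)x_m+\alpha^{-1}\theta_{im}x_m\ge(\alpha-1)x_m+\sum_j\theta_{ij}b^{(k)}_{mj}x_j.$$

Insert this in the equation for $x_i$, move the diagonal term to the left, and divide by $d_i^{(k)}\le1$. We get

$$x-(\alpha L_{k+1}+\lambda^{-1}U_{k+1})x\ge(\alpha-1)Q_kx.$$

Multiplication by $\lambda(I-rL_{k+1})^{-1}\ge\lambda I$ gives the result. ∎

Let $\Gamma$ be the directed graph of the off-diagonal positions outside $E$.

**Theorem 5.1.** Let $A$ be a full nonsingular $M$-matrix, $0\le r<1$ and $0<\omega\le1$. Suppose that one of the following holds.

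(a) $\Gamma$ is strongly connected.

(b) $E\supseteq E^*$, $E_1=\{2\}$, and the subgraph of $\Gamma$ on $\{2,\ldots,n\}$ is strongly connected.

Then there are $c_1,c_2>0$ such that

$$c_1\|Q_k\|\le\rho_k-\rho_{k+1}\le c_2\|Q_k\|\qquad\text{for all }k.$$

Consequently $\rho_k-\rho_\infty$ has the same termination step, linear factor or order as $\|Q_k\|$.

**Proof.** Let $J=\{1,\ldots,n\}$ in case (a) and $J=\{2,\ldots,n\}$ in case (b). Every index reaches every element of $J$ in $\Gamma$, and $\Gamma$ has a cycle. For every $k\le\infty$ the graph of $T_k$ contains $\Gamma$, so $\rho_k>0$.

Let $x_k$ and $y_k$ be any nonnegative right and left eigenvectors for $\rho_k$, each with sum $1$. Then $y_k$ is positive on $J$. The vector $x_k$ cannot vanish on all of $J$, since $(T_kx_k)_1=(U_kx_k)_1$. Hence $x_k>0$.

Every limit point of these vectors is an eigenvector of the same kind for $T_\infty$. So the components of $x_k$, and those of $y_k$ on $J$, are bounded away from zero uniformly in $k$. By Lemma 5.1,

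$$(1-r)(1-\rho_k)\,y_{k+1}^TQ_kx_k\le(\rho_k-\rho_{k+1})\,y_{k+1}^Tx_k=y_{k+1}^T(T_k-T_{k+1})x_k.$$

The right side is $O(\|Q_k\|)$ by Lemma 2.1. The left side is at least a positive constant times $\|Q_k\|$. In case (b) this uses the facts that it is positive for $k=0$ and that the first row of $Q_k$ vanishes for $k\ge1$. The last assertion follows by summing from $k$ to infinity. ∎

We can now answer the question about $I+R+S$.

**Theorem 5.2.** Let $A$ be a full nonsingular $M$-matrix, $0\le r<1$ and $0<\omega\le1$.

(i) For $E=E^*$ the process terminates after exactly $n$ steps. If $n\ge4$, then

$$1>\rho_0>\rho_1>\cdots>\rho_n=\rho_{n+1}=\cdots.$$

(ii) Let $n\ge4$, and let $E$ be $E^*$ with one further position $(a,b)$. If $b\equiv a+2\pmod n$, the process terminates. If $a=n$ and $3\le b\le n-1$, it has order $\varphi$, and for $n\ge5$ so does $\rho_k-\rho_\infty$. In all other cases it is linear.

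**Proof.** (i) The solution of (3.1) is

$$\tau_{12}=1,\qquad\tau_{i1}=n+1-i\quad(2\le i\le n),\qquad\tau_{i,i+1}=n+2-i\quad(2\le i<n).$$

Its largest value is $\tau_{23}=n$. For $n\ge4$, the graph $\Gamma$ contains the arcs $2\to j$ for $j\ge4$, the arc $4\to3$, and the arcs $j\to2$ for $j\ge3$. So Theorem 5.1(b) applies.

(ii) If $b=a+2$, the list $n,n-1,\ldots,1$ shows that $E$ is nested. If $(a,b)=(n,2)$, the list $1,n,n-1,\ldots,2$ does so.

If $a<n$ and $b\ne a+2$, then $a+1$ and $b$ form a cycle in $G_a$, and Theorem 2.1 applies.

Finally let $a=n$ and $3\le b\le n-1$. Each row $i\ge2$ has the form $E_i=\{1,i'\}$ with $i'\ge3$, and its only parent is $i'$. Hence $E$ is locally triangular and not nested. Put $z_{i1}=\varphi$ and $z_{ii'}=1$. Then $F(z)=\varphi z$ in these rows, whatever the value of $z_{12}$, and $F(z)_{12}=\infty$. Lemma 4.1, applied with $z_{12}=\infty$ and with $z_{12}=1$, gives $p(E)=\varphi$. For $n\ge5$ the arcs listed in (i) remain in $\Gamma$, so Theorem 5.1(b) applies again. ∎

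The choice of the first column in [6] matters. If $R$ is taken from the last row instead (see [11]) and $n\ge4$, then $1$ and $3$ form a cycle in $G_n$. For a full nonsingular $M$-matrix that process is only linear.

## 6. Numerical results

We illustrate the three kinds of behaviour with two examples.

**Example 6.1.** Let $n=4$, and let every off-diagonal entry of $A$ be $-1/4$. Table 6.1 gives $\|Q_k\|$, evaluated from (1.3) and rounded to two significant digits.

**Table 6.1.**

| $k$ | $E^*$ | $E^*\cup\{(4,3)\}$ | $E^*\cup\{(1,4)\}$ |
|---|---|---|---|
| 1 | $7.1\times10^{-2}$ | $7.1\times10^{-2}$ | $7.1\times10^{-2}$ |
| 2 | $2.5\times10^{-2}$ | $2.5\times10^{-2}$ | $3.2\times10^{-2}$ |
| 3 | $1.8\times10^{-3}$ | $1.8\times10^{-3}$ | $1.1\times10^{-2}$ |
| 4 | $0$ | $4.4\times10^{-5}$ | $4.7\times10^{-3}$ |
| 5 | $0$ | $7.6\times10^{-8}$ | $1.7\times10^{-3}$ |
| 6 | $0$ | $3.3\times10^{-12}$ | $7.3\times10^{-4}$ |
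| 7 | $0$ | $2.5\times10^{-19}$ | $2.6\times10^{-4}$ |

The columns correspond to termination after four steps, order $\varphi$, and linear convergence, as in Theorem 5.2.

**Example 6.2.** The pattern of all off-diagonal positions has order $2$ by Theorem 4.3(i). Let $n\ge4$ and delete one position $(a,b)$. The new pattern is locally triangular and not nested.

Put $p=2\cos(\pi/7)$ and $t=1/(p-1)$. Since $p^3-p^2-2p+1=0$, we have $1/p+t=p$. Let $z=t$ in rows $a$ and $b$. In the other rows let $z=1/p$ in column $b$ and $z=1$ elsewhere.

In rows $a$ and $b$, (4.1) gives $F(z)=t+1=pt$. In the other rows it gives $1$ in column $b$, attained at $m=a$, and $1/p+t$ elsewhere, attained at $m=b$. Thus $F(z)=pz$. For full nonsingular $M$-matrices, omitting any one entry of the preconditioner therefore lowers the order from $2$ to $2\cos(\pi/7)=1.8019\ldots$, however large $n$ is.

## 7. Conclusion

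For full nonsingular $M$-matrices, we classified all fixed patterns according to whether repeated preconditioning terminates, converges superlinearly or converges linearly. We obtained sharp bounds for the number of steps and for the order, and showed that no order lies strictly between $\chi$ and $2$. For such matrices with $n\ge4$, and for $0\le r<1$ and $0<\omega\le1$, the preconditioner $I+R+S$ improves the AOR method exactly $n$ times.

The results concern exact arithmetic and do not account for the cost of fill. We have not determined which algebraic integers in $(1,\chi]$ occur as orders.
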